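# Chatter Bounds and the Necessity of Krasovskii Conditions for Linear Hybrid Systems with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much is lost by Krasovskii-type dwell-time conditions for input-to-state stability of hybrid systems with memory. These conditions assume a jump count $|j-t/\varepsilon|\le N$ but, in their basic form, ignore the value of the chatter bound $N$. For linear systems with memory of size at least $3$ in hybrid time, we prove that the true stability margin exceeds the margin certified by norm-like Lyapunov-Krasovskii functionals by at most $C\ln N/N$. This order is optimal. For linear impulsive systems with ordinary delays in the flow, whose jump matrix does not have the eigenvalue $1$, we characterize the worst growth rate over all $N$. In this class, an exponentially unstable mode whose exponent is not an eigenvalue of the undelayed matrix destroys stability for large $N$, at every mean jump rate. Four examples show the limits of the results.

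## I. Introduction

Hybrid systems with memory combine flows, jumps and delays. In the framework of Liu and Teel [1], [2], which extends [3], time is a pair $(t,j)$ and memory is measured in the hybrid time $t+j$. When the flow or the jump is destabilizing, stability is usually obtained from an average dwell-time condition [4] or from its reverse [5].

Ren and Xiong [6] gave Lyapunov conditions of this kind for input-to-state stability (ISS). They assume the two-sided count
$$\varepsilon^{-1}t-N\le j\le \varepsilon^{-1}t+N, \tag{1}$$
which is close to the average impulsive interval of [7]. In the basic form of their Theorems 6 and 7, a Lyapunov-Krasovskii functional (LKF) decays at a rate $\lambda\in\mathbb R$ during flows, is multiplied by at most $\mu$ at jumps, and $\lambda\varepsilon>\ln\mu$. Such a certificate uses only one side of (1) and does not depend on $N$. It is natural to ask what the other side, and the value of $N$, are worth.

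The closest converse result is that of Della Rossa and Tanwani [8] for delay-free switched systems. It starts from a solution estimate that holds for all switching signals and already contains an exponential factor in the number of switches. Other converse theorems treat minimum or range dwell times [9], [10], and integral ISS of hybrid systems with memory is studied in [11]. Sufficient conditions for impulsive delay systems are given in [12]–[14]. To our knowledge, no earlier work derives an LKF with $\lambda\varepsilon>\ln\mu$ from stability under (1), or quantifies its conservatism.

We make three contributions.

1. For linear systems with hybrid-time memory of size at least $3$, the true margin $\varrho_N$ and the margin $\varrho_*$ certified by norm-like LKFs satisfy $0\le\varrho_N-\varrho_*\le C\ln N/N$, and the order is optimal. Thus a margin above $C\ln N/N$ at a single $N$ forces an LKF to exist, and gives ISS for every $N$.
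2. For linear impulsive systems with ordinary delays in the flow and a jump matrix without the eigenvalue $1$, we prove a converse theorem that needs no robustness assumption. The worst growth rate over all $N$ is given by LKFs of the irreducible diagonal blocks.
3. In the same class, this rate is at least the real part of every characteristic root of a block that contains a delay. If such a root has positive real part and the jump matrix has spectral radius less than $1$, the largest admissible $N$ has exact order $1/\varepsilon$ as $\varepsilon\to0$.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. Fix $\varepsilon>0$. The *length* and the *drift* of a hybrid time $p=(t,j)$ are
$$\ell(p):=t+j,\qquad d(p):=j-t/\varepsilon .$$
The points of a hybrid time domain are ordered by $\ell$. The set $\mathcal T_N$ consists of the domains, compact or not, on which $|d(p)|\le N$ for all $p\ge0$. This is condition (1).

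### A. Linear Hybrid Systems with Memory

Hybrid arcs with memory and solution pairs are defined as in [6]. Let the memory size be $\Delta\ge3$, and put $h:=\Delta+1$. A system with less memory may be regarded as one of size $3$.

The *window* at $p$ extends from $p$ back to the last point $q$ with $\ell(p)-\ell(q)\ge\Delta$. Its length lies in $[\Delta,h)$. We write $x_p$ for the restriction of $x$ to this window, translated to end at the origin; this is $\mathcal A^\Delta_{[t,j]}x$ in [6]. The set of all such arcs is $\mathcal M$, and $\|\cdot\|$ is the supremum norm. Consider
$$\dot x=F(x_p)+u,\qquad x^+=G(x_p)+u, \tag{2}$$
where $x,u\in\mathbb R^n$ and the time domain is prescribed externally. We assume the following.

- **(SA1)** The maps $F,G:\mathcal M\to\mathbb R^n$ are linear on the arcs with any given domain, and $|F(\varphi)|,|G(\varphi)|\le L\|\varphi\|$.
- **(SA2)** For every hybrid arc $x$, the map $t\mapsto F(x_{(t,j)})$ is measurable.

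Picard iteration gives a unique solution on each domain, and it is linear in $(x_0,u)$. The system is *ISS on $\mathcal T_N$* if there are $\beta\in\mathcal{KLL}$ and $\gamma\in\mathcal K$ such that
$$|x(t,j)|\le\max\{\beta(\|x_0\|,t,j),\gamma(\|u\|_{(t,j)})\}$$
on all domains in $\mathcal T_N$. Here $\|u\|_{(t,j)}$ is the supremum norm of the input up to $(t,j)$.

As in [15], we measure robustness by feeding the state back into the input. A *$\delta$-solution* is a solution of (2) with $|u(p)|\le\delta\|x_p\|$.

**Definition 1.** The *margin* $\varrho_N$ is the supremum of all $\delta\ge0$ for which there is $M$ such that $|x(p)|\le M\|x_0\|$ for all $\delta$-solutions with domain in $\mathcal T_N$. If there is no such $\delta$, then $\varrho_N:=0$.

By linearity, ISS on $\mathcal T_N$ gives $|x(p)|\le M\max\{\|x_0\|,\|u\|_p\}$ for some $M$, and hence $\varrho_N\ge1/M>0$.

**Definition 2.** A functional $V:\mathcal M\to\mathbb R_{\ge0}$ is an *LKF of level $\delta$* if there are $c\ge1$, $\lambda\in\mathbb R$ and $\mu>0$ such that

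- **(A.1)** $V$ is a norm on the arcs with any given domain, and $\|\varphi\|\le V(\varphi)\le c\|\varphi\|$;
- **(A.2)** $V(x_{(t,j)})\le\mu^je^{-\lambda t}V(x_0)$ for every $\delta$-solution on every domain;
- **(A.3)** $\lambda\varepsilon>\ln\mu$.

The *certified margin* $\varrho_*$ is the supremum of the levels of all LKFs, or $0$ if there is no LKF.

The relations $\ln\mu=\theta-\kappa$ and $\lambda=\theta/\varepsilon+\kappa$ define a bijection between the pairs $(\lambda,\mu)$ and $(\theta,\kappa)$. Under it,
$$\mu^je^{-\lambda t}=e^{\theta d(p)-\kappa\ell(p)}, \tag{3}$$
and (A.3) becomes $\kappa>0$.

**Lemma 1.** If (2) has an LKF of level $0$, then $\varrho_*>0$ and (2) is ISS on every $\mathcal T_N$.

*Proof.* Split a solution into its unforced part and its response to the input. By (A.1), (A.2) and Gronwall's inequality,
$$\begin{aligned}V(x_{(t+\tau,j)})&\le e^{-\lambda\tau}V(x_{(t,j)})+ce^{L\tau}\int_t^{t+\tau}|u(s,j)|\,ds,\\ V(x_{(t,j+1)})&\le\mu V(x_{(t,j)})+c|u(t,j)|.\end{aligned} \tag{4}$$
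Iterate (4) over partitions of the flow intervals whose mesh tends to zero. For $\delta$-solutions this gives (A.2) with the constants $\lambda-c\delta$ and $\mu+c\delta$, which satisfy (A.3) for small $\delta>0$.

For a general input on $\mathcal T_N$, it follows from (3) that $u(q)$ enters the bound on $V(x_p)$ with weight at most a constant times $e^{2|\theta|N}e^{-\kappa(\ell(p)-\ell(q))}$. The integral of these weights over flows and their sum over jumps are uniformly bounded, which gives ISS. ∎

**Remark 1.** After an arbitrarily small change of $\lambda$ and $\mu$, (4) is the integral form of the conditions in [6, Theorem 6] if $\mu\ge1$, and of those in [6, Theorem 7] if $\mu<1$. In their notation, $\lambda_2=0$ and $\alpha_1,\alpha_2,\rho$ are linear. □

### B. A Balancing Lemma

Both converse theorems below obtain $\theta$ from the following separation argument.

**Lemma 2.** Let $s\ge0$, and let $Z\subset\mathbb R^2$ contain points $(d,f)$ with $d>s$ and points with $d<-s$. Suppose that for any $(d_1,f_1),(d_2,f_2)\in Z$ with $d_1>s$ and $d_2<-s$ there are sequences $i_k\in\{1,2\}$ and $s_k\in[-s,s]$ such that

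- the partial sums of $d_{i_k}+s_k$ are bounded;
- the partial sums of $f_{i_k}$ are bounded above.

Then there is $\theta\in\mathbb R$ such that $f\le\theta d+|\theta|s$ for all $(d,f)\in Z$ with $|d|>s$.

*Proof.* Fix such a pair. Along a subsequence, the frequency of the index $i$ tends to some $\pi_i$, and the mean of the corresponding $s_k$ tends to some $\bar s_i\in[-s,s]$. Then
$$\pi_1(d_1+\bar s_1)+\pi_2(d_2+\bar s_2)=0,\qquad \pi_1f_1+\pi_2f_2\le0 .$$
The equality forces $\pi_1,\pi_2>0$. Hence $f_1/(d_1+\bar s_1)\le f_2/(d_2+\bar s_2)$, and so
$$\min_{|\sigma|\le s}\frac{f_1}{d_1+\sigma}\le\max_{|\sigma|\le s}\frac{f_2}{d_2+\sigma}.$$
Choose $\theta$ between the supremum of the left side and the infimum of the right side. Each point with $|d|>s$ then satisfies $f\le\theta(d+\sigma)$ for some $|\sigma|\le s$. ∎

## III. Converse Results with Hybrid-Time Memory

In this section we first turn robust boundedness on one class $\mathcal T_N$ into an estimate on all domains. We then compare the two margins.

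### A. An Estimate on Arbitrary Domains

**Proposition 1.** Given $\bar L$, $\Delta$ and $\varepsilon$, there are $N_1,c_1>0$ with the following property. Let $N\ge N_1$, $\delta\ge0$, $L+\delta\le\bar L$, $0<\eta\le1$ and $\delta+\eta<\varrho_N$. Then there are $\theta\in\mathbb R$ and $C'>0$ such that every $\delta$-solution $y$, on every domain, satisfies
$$\|y_p\|\le C'e^{\theta d(p)+\omega\ell(p)}\|y_0\|,\qquad \omega:=\frac{c_1\ln(2/\eta)}{N}. \tag{5}$$

*Proof.* We cut solutions into blocks, arrange the blocks into a domain in $\mathcal T_N$, and use the spare feedback $\eta$ to pass a signal from each block to the next. The constants $c_2,c_3$ below depend only on $\bar L,\Delta,\varepsilon$. Every $\delta$-solution satisfies
$$\|y_p\|\le e^{\bar L\ell(p)}\|y_0\|. \tag{6}$$

**Step 1. Linear feedbacks.** A *feedback* on a domain is a family of linear maps $K_q$, acting on the window at $q$, such that $|K_q(\varphi)|\le\delta\|\varphi\|$ and $q\mapsto K_q(x_q)$ is measurable for every arc $x$.

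Every $\delta$-solution $(y,u)$ is generated by a feedback. Indeed, let $q^*$ be the last point of the window at $q$ where $|y|$ is maximal, and put
$$K_q(x_q):=u(q)\,\frac{\langle x(q^*),y(q^*)\rangle}{\|y_q\|^2},$$
with $K_q:=0$ if $y_q=0$. Both ends of the window are nondecreasing in $q$. Hence $q\mapsto q^*$ is nondecreasing, and therefore measurable.

**Step 2. Chains.** Fix a domain and a feedback, and put $u=K_q(x_q)+v$ in (2). This closed loop is linear and has the bound $\bar L$.

For $0\le a<b$, a *link of gain $g$* from $a$ to $b$ is an input $v$ with the following properties:

- $|v|\le1$;
- $v$ vanishes outside $\{q:a\le q<b,\ \ell(q)\le\ell(a)+3\}$;
- the response $z$ to $v$ from the zero initial arc satisfies $|z(b)|\ge g$.

A *chain* is a finite sequence of consecutive links. If their gains are $g_i$, its *weight* is $\prod_i(\eta g_i)$.

*(i) If a chain from $0$ to $b$ has weight $W$, then some $(\delta+\eta)$-solution satisfies $\|x_0\|=1$ and $|x(b)|\ge W$.*

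Start with a constant initial arc of norm one and with $v=0$, and treat the links in order. For a link from $a$ to $a'$ with response $z$, replace the current solution $x$ by $x\pm\eta|x(a)|z$. This does not change $x$ up to $a$, and one of the two signs gives $|x(a')|\ge\eta g|x(a)|$. Since $\Delta\ge3$, the point $a$ lies in the window wherever the added input is nonzero. That input is therefore bounded by $\eta\|x_q\|$. Different links have disjoint supports, so (i) follows.

*(ii) If $\ell(b)-\ell(a)\ge1$, then some chain from $a$ to $b$ has weight at least $\xi^{\ell(b)-\ell(a)}$, where $\xi:=\eta/(1+\bar L)$.*

Divide the domain between $a$ and $b$ into steps with lengths in $[1,3)$. To do so, advance to the first point at distance at least one for as long as the remaining length is at least three. On a step starting at $a'$, take $z(q)=\min\{\ell(q)-\ell(a'),1\}e_1$, with $z=0$ before $a'$. Here $e_1$ is a unit vector. The input that produces $z$ is bounded by $1+\bar L$, so the step carries a link of gain $1/(1+\bar L)$. This proves (ii).

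**Step 3. Blocks and pieces.** Put $m:=\max\{1,1/\varepsilon\}$ and $R:=N/(4m)$. Take $N_1$ so large that $R\ge2h+2$. A *block* is a $\delta$-solution $y$ on a compact domain with endpoint $p$, such that
$$\|y_0\|=1,\qquad y_p\ne0,\qquad R\le\ell(p)<R+1.$$
Equip it with the feedback from Step 1. Choose $b$ in its last window with $|y(b)|=\|y_p\|$. Then $\ell(b)>h+2$.

Let $\chi(q):=\min\{\max\{\ell(q),0\},1\}$. The arc $\chi y$ has zero initial memory and solves the closed loop with some input $v$. This input vanishes where $\ell(q)\ge h+1$, because $\chi=1$ on those windows. Elsewhere, (6) gives
$$|v(q)|\le(1+2\bar L)\|y_q\|\le(1+2\bar L)e^{\bar L(h+1)}.$$
Split $v$ into at most $h+2$ parts, each supported in a set $\{k\le\ell<k+1\}$. The responses add up to $y(b)$ at $b$, so one of them has norm at least $\|y_p\|/(h+2)$ there. After normalization we obtain a link of gain $\|y_p\|/c_2$ from a point $a$ with $0\le\ell(a)<h+1$ to $b$.

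The *piece* of the block is the concatenation of three parts:

1. the domain of $y_0$, which has some flow time $t_0<h$ and some number $j_0<h$ of jumps;
2. the forward domain of the block;
3. $\lceil h/\varepsilon\rceil$ jumps, followed by a flow of duration $\varepsilon(j_0+\lceil h/\varepsilon\rceil)-t_0$.

We use the feedback of the block on the second part and the zero feedback on the others. The drifts of the first and third parts cancel, so the piece has drift $d(p)$. After enlarging $N_1$, its length is at most $2R$.

Every window of the second part lies inside the piece. Thus the link from $a$ to $b$ is available wherever the piece is placed in a larger domain. The portions of the piece before $a$ and after $b$ have lengths at least one and bounded in terms of $\Delta$ and $\varepsilon$. By (ii), the piece is therefore crossed by a chain of weight at least $e^f$, where
$$f:=\ln\|y_p\|-c_3\ln(2/\eta).$$
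We also admit two elementary pieces with zero feedback, namely one jump and a flow of duration one. For these, (ii) allows $f:=\ln\xi$.

**Step 4. Balancing.** Let $Z$ be the set of pairs (drift, $f$) of all pieces. It contains drifts of both signs.

Take two pieces with drifts of opposite signs. Build an infinite concatenation by appending the positive piece when the accumulated drift is nonpositive, and the negative piece otherwise. The drift has modulus at most $2mR$ at the junctions and at most $4mR=N$ everywhere. The domain thus belongs to $\mathcal T_N$. Since $\delta+\eta<\varrho_N$, (i) shows that the partial sums of the values $f$ are bounded above.

Lemma 2 with $s=0$ gives $\theta$ such that $f\le\theta d$ for every piece with $d\neq0$. Repeating a piece with $d=0$ shows that it has $f\le0$. Consequently, every block satisfies
$$\|y_p\|\le\exp\big(\theta d(p)+c_3\ln(2/\eta)\big). \tag{7}$$

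Finally, cut an arbitrary $\delta$-solution ending at $p$ into at most $\ell(p)/R$ segments with lengths in $[R,R+1)$ and a remainder shorter than $R$. Apply (7) to the segments after scaling, and apply (6) to the remainder. This gives (5) with $c_1=4mc_3$. ∎

### B. Comparison of the Margins

**Theorem 1.** Consider (2) with $\Delta\ge3$, (SA1) and (SA2). There is a constant $C$, depending only on $L$, $\Delta$ and $\varepsilon$, such that
$$\varrho_*\le\varrho_N\le\varrho_*+C\,\frac{\ln N}{N}\qquad\text{for all }N\ge2. \tag{8}$$

*Proof.* The first inequality follows from (A.1)–(A.3) and (3). We prove the second in three parts.

**Part 1.** For small $\kappa>0$, the unbounded arc $e^{\kappa\ell(p)}e_1$ is an $(L+e^\kappa)$-solution on any unbounded domain. Hence $\varrho_N\le L+1$. It therefore suffices to consider $N$ larger than a constant depending on $L,\Delta,\varepsilon$. We use Proposition 1 with $\bar L:=2L+1$.

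**Part 2.** Let $x$ be a $\delta$-solution with $\delta\le L+1$. Let $0<\kappa\le1/(h+1)$, and put $y(p):=e^{\kappa\ell(p)}x(p)$. Both $e^{\kappa\ell(p)}x_p$ and $e^{\kappa(\ell(p)+1)}x_p$ differ from $y_p$ by at most
$$(e^{\kappa(h+1)}-1)\|y_p\|\le2\kappa(h+1)\|y_p\|.$$
Use the first of these arcs in the flow equation and the second in the jump equation. It follows that $y$ is a $(\delta+c_4\kappa)$-solution, where $c_4:=1+2(h+1)\bar L$.

Put $\kappa:=2c_1\ln N/N$ and $\eta:=c_4\kappa$. For large $N$ we have $\kappa\le1/(h+1)$ and $2/N\le\eta\le1$. The exponent $\omega$ in (5) is then at most $\kappa/2$.

Suppose that $\delta\ge0$ and $\delta+2\eta<\varrho_N$. Apply Proposition 1, with $\delta+\eta$ in place of $\delta$, to $y$. For every $\delta$-solution $x$ on every domain, we obtain
$$\|x_p\|\le C''e^{\theta d(p)-\kappa\ell(p)/2}\|x_0\|=C''\mu^je^{-\lambda t}\|x_0\|. \tag{9}$$
By (3), the constants $\lambda$ and $\mu$ defined here satisfy (A.3).

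**Part 3.** Define
$$V(\varphi):=\sup\mu^{-j}e^{\lambda t}\|x_{(t,j)}\|,$$
where the supremum is over all $\delta$-solutions with $x_0=\varphi$ and all points $(t,j)\ge0$ of their domains. By (9), $\|\varphi\|\le V(\varphi)\le C''\|\varphi\|$.

By Step 1 of the preceding proof, the supremum may equally be taken over domains, feedbacks and points. Each such choice defines a seminorm of $\varphi$, so (A.1) holds. Concatenation of $\delta$-solutions gives (A.2). Thus $\delta\le\varrho_*$, and hence $\varrho_N\le\varrho_*+2\eta$. ∎

**Corollary 1.** Under the assumptions of Theorem 1, the following are equivalent.

- **(B.1)** The system has an LKF of level $0$.
- **(B.2)** $\inf_N\varrho_N>0$.
- **(B.3)** $\varrho_N>C\ln N/N$ for at least one $N\ge2$.

Each of them implies ISS on every $\mathcal T_N$.

*Proof.* By Lemma 1 and (8), each condition is equivalent to $\varrho_*>0$. ∎

**Corollary 2.** Under the assumptions of Theorem 1, suppose that an unforced solution that only flows has upper exponential growth rate $\sigma_1$ in $t$. Suppose also that an unforced solution that only jumps has upper exponential growth rate $\sigma_2$ in $j$. If $\varepsilon\sigma_1+\sigma_2>0$, then $\varrho_N\le2e^{-cN}$ for some $c>0$ and all large $N$.

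*Proof.* Apply (5) with $\delta=0$ and any $0<\eta<\min\{\varrho_N,1\}$. It gives $\sigma_1\le\omega-\theta/\varepsilon$ and $\sigma_2\le\omega+\theta$. Hence
$$\frac{c_1\ln(2/\eta)}{N}\ge\frac{\varepsilon\sigma_1+\sigma_2}{1+\varepsilon},$$
which is the required bound on $\eta$. ∎

**Remark 2.** By (3), an LKF gives decay under $d\le N$ alone if $\theta\ge0$, and under $d\ge-N$ alone if $\theta\le0$. Theorem 1 therefore shows that one side of (1) can always be dropped at a cost of at most $C\ln N/N$ in the margin. Systems with unstable flow and unstable jumps can be stable under suitable dwell times [16]. By Corollary 2, if both instabilities of (2) are exponential, the margin is exponentially small in $N$. □

**Remark 3.** The supremum in Part 3 is the standard converse construction; see [8]–[10]. The new step is the derivation of (9), whose delay-free analogue is the hypothesis in [8]. □

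## IV. Converse Results with Ordinary Delays

In (2), a long burst of jumps pushes the earlier flow out of the window. An ordinary delay has no such limit, so the memory size needed to model it grows with $N$. Theorem 1 then gives no uniform information. We therefore study directly
$$\dot x=Ax+\sum_{l=1}^{m}B_lx(t-r_l)+u,\qquad x^+=Dx+u, \tag{10}$$
where $0<r_1<\dots<r_m=r$. For one delay, this is essentially the single-mode case of [6, Example 2].

The state space is $\mathcal X:=\mathbb R^n\times L^1([-r,0],\mathbb R^n)$. An unforced flow acts by the solution semigroup $T(t)$, and a jump acts by $J:=D\oplus I$.

A *word* $w$ is a compact hybrid time domain starting at the origin. It has a duration $t(w)$, a number of jumps $j(w)$ and a drift $d(w)$. We write $ww'$ for $w$ followed by $w'$. Let $\Phi(w)$ be the transition operator on $\mathcal X$, and let $X(w)$ be its $\mathbb R^n\to\mathbb R^n$ block. For a flow of duration $t$ we write $X(t)$. Define
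$$\alpha(\varepsilon):=\inf\Big\{\alpha:\ \sup_{w\in\mathcal T_N}e^{-\alpha t(w)}|X(w)|<\infty\text{ for every }N\Big\}.$$

By variation of constants, an input is propagated by the matrix $X$ of the remaining part of the word. The initial history acts as an integrable input supported on $[0,r]$. Segments of a word in $\mathcal T_N$ lie in $\mathcal T_{2N}$, and any unit interval of time contains at most $2N+1/\varepsilon$ jumps. This has two consequences.

- If $\alpha(\varepsilon)<0$, then (10) is ISS on every $\mathcal T_N$, with an exponential rate independent of $N$.
- If $\alpha(\varepsilon)>0$, then $X$ is unbounded on $\mathcal T_N$ for large $N$, and ISS fails there.

### A. An Exact Formula for the Growth Rate

A maximal chain of common invariant subspaces puts $A,B_1,\dots,B_m,D$ in block triangular form. Each diagonal block is *irreducible*, that is, its matrices have no nontrivial common invariant real subspace. We call a block *delayed* if one of its matrices $B_l$ is nonzero. The state space of an undelayed block is taken to be its Euclidean part only.

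For $\lambda\in\mathbb R$ and $\mu>0$, a *$(\lambda,\mu)$-norm* of a block is an equivalent norm $V$ on its state space such that
$$V(\Phi(w)\zeta)\le\mu^{j(w)}e^{-\lambda t(w)}V(\zeta)$$
for all words $w$ and states $\zeta$. For a delayed block this requires $\mu\ge1$, since $J$ fixes every state $(0,\varphi)$.

**Theorem 2.** If $1$ is not an eigenvalue of $D$, then
$$\alpha(\varepsilon)=\max_i\ \inf\{\varepsilon^{-1}\ln\mu-\lambda:\ \text{block }i\text{ has a }(\lambda,\mu)\text{-norm}\}. \tag{11}$$

*Proof.* Let $\alpha$ exceed the right side of (11). On every $\mathcal T_N$, the matrices $X(w)$ of each block are then bounded by a constant times $e^{\alpha't(w)}$, for some $\alpha'<\alpha$. Variation of constants along the triangular structure gives $\alpha(\varepsilon)\le\alpha$.

Conversely, the diagonal blocks of $X(w)$ are the corresponding matrices of the diagonal subsystems. We may therefore assume that (10) is irreducible. If $D$ and all $B_l$ vanish, the Euclidean norm works with $\lambda=-|A|$ and every $\mu>0$, so the infimum is $-\infty$. Exclude this case and fix a real $\alpha>\alpha(\varepsilon)$.

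**Step 1. Bridges.** We show that there are a finite set $\mathcal B$ of words and a constant $c\in(0,1]$ such that, for all $w,w'$, some $b\in\mathcal B$ satisfies
$$|X(wbw')|\ge c\,|X(w)|\,|X(w')|. \tag{12}$$

Let $\mathfrak A$ be the algebra spanned by all $\Phi(w)$ on $\mathcal X$. Put $P(z):=\det(zI-D)/\det(I-D)$. By the Cayley–Hamilton theorem,
$$Q:=P(J)=0\oplus I.$$
Thus $I-Q=I\oplus0$ belongs to $\mathfrak A$.

The set $\mathfrak B:=\{M\in\mathbb R^{n\times n}:M\oplus0\in\mathfrak A\}$ is then an algebra containing $I$, $D$ and all $X(t)$. It is finite-dimensional, hence closed. So it also contains
$$A=\dot X(0+),\qquad B_l=\dot X(r_l+)-\dot X(r_l-).$$

Let $Y,Y'$ be nonzero matrices. By irreducibility, the ranges of $MY$ with $M\in\mathfrak B$ span $\mathbb R^n$. Hence $Y'MY\ne0$ for some $M\in\mathfrak B$. For a basis $(M_k)$ of $\mathfrak B$, compactness gives $c'>0$ such that
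$$\max_k|Y'M_kY|\ge c'|Y'||Y|.$$
Each $M_k\oplus0$ is a finite linear combination of operators $\Phi(b)$. The matrix $X(w')M_kX(w)$ is the same combination of the matrices $X(wbw')$. This proves (12).

**Step 2. Words of large drift.** The characteristic function
$$\det\Big(zI-A-\sum_lB_le^{-zr_l}\Big)$$
is entire of exponential type and is asymptotic to $z^n$ as $z\to+\infty$. By Hadamard's factorization theorem it has a zero. The flow thus has a solution that does not vanish eventually, so $X(t)$ does not vanish eventually. This gives words with $X\ne0$ and arbitrarily negative drift.

Suppose that the system is delayed. Then $X(t)$ is not a matrix semigroup, because its derivative has a jump. Choose $\tau_1,\tau_2\ge0$ such that
$$Y_0:=X(\tau_1+\tau_2)-X(\tau_2)X(\tau_1)\ne0.$$
This matrix is the Euclidean block of $T(\tau_2)QT(\tau_1)$.

Let $w_k$ consist of a flow of duration $\tau_1$, then $k$ jumps, and then a flow of duration $\tau_2$. Since $Q=J^kP(J)$, the matrix $Y_0$ is a linear combination of $X(w_k),\dots,X(w_{k+n})$ with coefficients independent of $k$. Hence there is $c_0>0$ such that
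$$\max_{0\le i\le n}|X(w_{k+i})|\ge c_0\qquad\text{for all }k\ge0. \tag{13}$$

Suppose instead that the system is undelayed, so that $D\neq0$. For any $v\ne0$, there are arbitrarily small $t\ge0$ with $De^{At}v\ne0$. Otherwise $D$ would annihilate the span of the vectors $A^kv$, and this span would equal $\mathbb R^n$ by irreducibility. By induction, there are words with $X\ne0$, duration at most one and any number of jumps.

In both cases, words with $X\ne0$ have arbitrarily positive drift.

**Step 3. Balancing.** Put $s:=\max_{b\in\mathcal B}|d(b)|$ and $t_0:=\max_{b\in\mathcal B}t(b)$. For $X(w)\ne0$, define
$$f(w):=\ln(c|X(w)|)-\alpha t(w)-|\alpha|t_0 .$$
Take two such words, with drifts above $s$ and below $-s$, respectively. Starting from the empty word, append the first when the accumulated drift is nonpositive and the second otherwise. Before each appended word, insert the bridge supplied by (12).

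The drift remains bounded, so all the resulting words $W$ lie in one class $\mathcal T_N$. By (12), the sum of the values $f$ used in $W$ is at most $\ln|X(W)|-\alpha t(W)$. This quantity is bounded above because $\alpha>\alpha(\varepsilon)$. Lemma 2 gives $\theta$ and $C_1$ such that
$$|X(w)|\le C_1e^{\alpha t(w)+\theta d(w)} \tag{14}$$
whenever $|d(w)|>s$.

If $|d(w)|\le s$, use (12) to append a fixed word with $X\ne0$ and drift above $3s$. The resulting word is covered by (14). Thus (14) holds for all words after enlarging $C_1$.

**Step 4. The norm.** Put $\mu:=e^\theta$ and $\lambda:=\theta/\varepsilon-\alpha$. Then $\varepsilon^{-1}\ln\mu-\lambda=\alpha$, and (14) reads $|X(w)|\le C_1\mu^{j(w)}e^{-\lambda t(w)}$.

In the delayed case, (13) and (14) force $\theta\ge0$. Consider a segment of $w$ obtained by removing at most $r$ units of flow time from each end. It has at most $j(w)$ jumps and $\mu\ge1$, so its matrix $X$ is bounded by $C_1e^{2|\lambda|r}\mu^{j(w)}e^{-\lambda t(w)}$. Variation of constants therefore gives
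$$\|\Phi(w)\|\le C_2\mu^{j(w)}e^{-\lambda t(w)}.$$
The part of the initial history that remains when $t(w)<r$ also obeys this bound, since $\mu\ge1$. In the undelayed case, the bound on the Euclidean state space is (14) itself.

Hence $V(\zeta):=\sup_w\mu^{-j(w)}e^{\lambda t(w)}\|\Phi(w)\zeta\|$ is a $(\lambda,\mu)$-norm. Letting $\alpha\downarrow\alpha(\varepsilon)$ proves (11). ∎

**Remark 4.** For irreducible families of matrices, inequalities such as (12) are well known; see Wirth [17] and Feng [18]. Their use in concatenating products and obtaining Legendre-type formulas also appears in [18]. The additional points here are the identity $Q=P(J)$, which makes matrix irreducibility sufficient on $\mathcal X$, and the bound (13), which shows that the delay retains a signal through arbitrarily long bursts of jumps. □

### B. A Limit on Impulsive Stabilization

**Theorem 3.** Suppose that $1$ is not an eigenvalue of $D$. Let $z$ be a characteristic root of a delayed block. For example, $z$ may be any characteristic root of the flow in (10) that is not an eigenvalue of $A$.

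- **(C.1)** For every $\varepsilon>0$, we have $\alpha(\varepsilon)\ge\operatorname{Re}z$.
- **(C.2)** If $\operatorname{Re}z>0$, there are $\varepsilon_0,C_+>0$ such that (10) is not ISS on $\mathcal T_N$ when $\varepsilon\le\varepsilon_0$ and $N\ge C_+/\varepsilon$.
- **(C.3)** If $D$ has spectral radius less than $1$, there is $C_->0$ such that (10) is ISS on $\mathcal T_N$ when $1\le N\le C_-/\varepsilon$.

*Proof.* The characteristic function is the product of those of the blocks, and the roots of undelayed blocks are eigenvalues of $A$. This justifies the example in the statement.

Every $(\lambda,\mu)$-norm of the block of $z$ has $-\lambda\ge\operatorname{Re}z$ and $\mu\ge1$. Thus (11) gives (C.1).

For (C.2), work in that block. Its matrix $X(t)$ is unbounded, so we can fix $\tau>0$ with $c^2c_0|X(\tau)|\ge2$. The words and constants in (12) and (13) do not depend on $\varepsilon$.

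Start with the empty word $W_0$. Given $W_i$ with $d(W_i)\le0$, use (13) to choose $k$ with
$$0\le d(W_i)+k<n+1,\qquad |X(w_k)|\ge c_0.$$
Form $W_{i+1}$ by appending a bridge, a flow of duration $\tau$, another bridge and $w_k$. By (12), the bridges can be chosen so that $|X(W_{i+1})|\ge2|X(W_i)|$.

The added duration lies in a fixed interval $[\tau,t_1]$, and the two bridges contain at most a fixed number $j_1$ of jumps. Put $\varepsilon_0:=\tau/(n+1+j_1)$. For $\varepsilon\le\varepsilon_0$, we obtain $-t_1/\varepsilon\le d(W_{i+1})\le0$, so the construction continues. At all intermediate points, $|d|\le2t_1/\varepsilon$. This proves (C.2) with $C_+=2t_1$.

Statement (C.3) is the classical stabilization by frequent impulses; compare [19]. Choose a vector norm in which $|D|\le\nu$ with $0<\nu<1$, and put $L':=|A|+\sum_l|B_l|$. On $\mathcal T_N$, flow intervals have length at most $g:=2N\varepsilon$. Summing the flow increments over $[t-1,t]$, each multiplied by the later jump matrices, gives for $t\ge1$
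$$|x(t,j)|\le\Big(\nu^{1/g-1}+\frac{L'g}{1-\nu}\Big)\sup_{[t-1-r,\,t]}|x|+\frac{1+g}{1-\nu}\|u\|_{(t,j)},$$
where the supremum is over points up to $(t,j)$. For small $g$ the bracket is at most $1/2$. The same summation from time zero bounds the solution on $[0,1]$ linearly in the initial history and the input. Iteration then gives exponential ISS. ∎

**Remark 5.** The difficulty that impulses leave the integral part of an LKF unchanged is known [12], and the criterion in [14] limits the number of stabilizing impulses in a delay interval. Theorem 3 shows that, in the class considered here, a restriction on chatter is necessary for every method of analysis. □

## V. Illustrative Examples

**Example 1 (the order in (8) is optimal).** Let $\varepsilon=1$, and consider
$$\dot x=\operatorname{diag}(-1,0)\,x+u,\qquad x^+=\operatorname{diag}(1,e^{-1})\,x+u.$$
There are nonzero constant solutions that only flow, and others that only jump. An LKF would need $\lambda\le0$ and $\mu\ge1$, contrary to (A.3). Hence $\varrho_*=0$.

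Put $\eta:=\ln N/(8N)$ and $\delta:=e^{-h}\eta$. Along a $\delta$-solution, define
$$m_i(p):=\sup_{q\le p}e^{\ell(q)-\ell(p)}|x_i(q)|,\qquad S:=m_1+m_2,$$
where $q$ ranges over the initial window and the forward domain. Then $|u|\le\eta S$, and
$$\begin{aligned}\dot m_1&\le-m_1+\eta S,& m_1^+&\le m_1+\eta S,\\ \dot m_2&\le\eta S,& m_2^+&\le e^{-1}m_2+\eta S.\end{aligned}$$

Let $U_1:=m_1+4\eta m_2$ and $U_2:=m_2+4\eta m_1$. Since $4\eta\le1$ and $4/e+2\le4$, we obtain
$$\begin{aligned}\dot U_1&\le-(1-2\eta)U_1+6\eta U_2,& U_1^+&\le(1+2\eta)U_1,\\ \dot U_2&\le2\eta U_2,& U_2^+&\le(e^{-1}+2\eta)U_2+6\eta U_1.\end{aligned}$$

Now put $Y_1:=e^{-2\eta d}U_1$ and $Y_2:=e^{2\eta d}U_2$. On $\mathcal T_N$ we have $e^{4\eta|d|}\le\sqrt N$, so
$$\begin{aligned}\dot Y_1&\le-(1-4\eta)Y_1+6\eta\sqrt N\,Y_2,& Y_1^+&\le Y_1,\\ \dot Y_2&\le0,& Y_2^+&\le e^{2\eta}\big[(e^{-1}+2\eta)Y_2+6\eta\sqrt N\,Y_1\big].\end{aligned}$$
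Since $\eta\sqrt N\to0$, the function $\max\{Y_1,Y_2\}$ is nonincreasing for large $N$. Therefore
$$\varrho_N-\varrho_*\ge\frac{e^{-h}}{8}\,\frac{\ln N}{N}\qquad\text{for all large }N.$$

**Example 2 (linearity is needed).** Let $\varepsilon=1$, and consider the globally Lipschitz scalar system
$$\begin{aligned}\dot x&=-2x+u,& x^+&=2x+u&&\text{for }x\ge0,\\ \dot x&=x+u,& x^+&=x/8+u&&\text{for }x\le0.\end{aligned}$$
Both the flow and the jump are unstable, so $\varrho_*=0$.

Let $\delta:=e^{-3h}/20$ and $m(p):=\sup_{q\le p}e^{3(\ell(q)-\ell(p))}|x(q)|$. A $\delta$-solution satisfies $|u|\le m/20$. The function $m$ decreases until the first point where $|x|=m$, if there is one, and at that point $m\le3\|x_0\|$.

From then on $x$ keeps its sign and $|x|=m$, because $2+1/20<3$ and $1/8-1/20>e^{-3}$. Since $2.05\,e^{-1.95}<1$ and $0.175\,e^{1.05}<1$, solutions of either sign are uniformly bounded on each $\mathcal T_N$. Thus $\varrho_N\ge\delta$ for all $N$, and (8) fails.

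**Example 3 (the two kinds of memory differ).** Consider
$$\dot x=x(t-1)+u,\qquad x^+=x/2+u.$$
The equation $z=e^{-z}$ has a positive root. By (C.1), for every $\varepsilon$, ISS fails on $\mathcal T_N$ for large $N$.

Now fix $\Delta$, and set the delayed term to zero whenever the time $t-1$ is outside the window. The functional $V(\varphi)=2^h\max_q2^{\ell(q)}|\varphi(q)|$ satisfies (A.1) and (A.2) at level $0$, with $\mu=1/2$ and $\lambda=-2^h$. This truncated system is ISS on every $\mathcal T_N$ when $\varepsilon<2^{-h}\ln2$.

The untruncated system also satisfies the Razumikhin inequalities of [6, Theorem 4] for every chatter bound, once $\Delta$ is large enough to contain the delay. One may take $V=|x|$, $\gamma_1(v)=v/2$, $\gamma_2(v)=10v$, $\lambda_1=2.1$, $\mu=0.6$ and $\varepsilon=0.2$. That theorem therefore needs a further hypothesis, such as a bound on the Razumikhin gain in terms of the chatter bound as in [13]. None of our proofs relies on a theorem of [6].

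**Example 4 (the assumption on $D$ is needed).** Let $D=\operatorname{diag}(1/2,1,1)$, and consider the unforced flow
$$\dot x=x+y_1(t-1)-y_2,\qquad\dot y_1=-y_1+x,\qquad\dot y_2=-y_2+x(t-1).$$
A subspace invariant under $D$ splits into an $x$-part and a $y$-part. If it is nonzero and also invariant under $A$ and $B_1$, it contains the $x$-axis, and then both $y$-axes. The system is thus irreducible and delayed. It has the characteristic root $1$.

However, $E(t):=y_1(t-1)-y_2(t)$ is unchanged by jumps and satisfies $\dot E=-E$ for $t\ge1$. Since $\dot x=x+E$, we get $\alpha(\varepsilon)\le\max\{-1,1-\varepsilon^{-1}\ln2\}$. This is negative for $\varepsilon<\ln2$, so both (11) and (C.1) fail.

## VI. Conclusion

For linear hybrid systems with memory of size at least $3$, norm-like Krasovskii functionals recover the stability margin under a two-sided jump count up to an error of optimal order $\ln N/N$. For ordinary delays and a jump matrix without the eigenvalue $1$, functionals of the irreducible blocks give the exact worst growth rate over all chatter bounds. We have not decided ISS in the critical case $\alpha(\varepsilon)=0$. Examples 2 and 4 show that nonlinear systems, and jump matrices with the eigenvalue $1$, require different characterizations.

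## References

[1] J. Liu and A. R. Teel, "Lyapunov-based sufficient conditions for stability of hybrid systems with memory," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[2] J. Liu and A. R. Teel, "Hybrid systems with memory: existence and well-posedness of generalized solutions," *SIAM J. Control Optim.*, vol. 56, 2018.

[3] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[4] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. IEEE Conf. Decision and Control*, 1999.

[5] J. P. Hespanha, D. Liberzon, and A. R. Teel, "Lyapunov conditions for input-to-state stability of impulsive systems," *Automatica*, vol. 44, 2008.

[6] W. Ren and J. Xiong, "Lyapunov conditions for input-to-state stability of hybrid systems with memory," arXiv:2201.12862.

[7] J. Lu, D. W. C. Ho, and J. Cao, "A unified synchronization criterion for impulsive dynamical networks," *Automatica*, vol. 46, 2010.

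[8] M. Della Rossa and A. Tanwani, "Converse Lyapunov results for stability of switched systems with average dwell-time," arXiv:2405.03560.

[9] F. Wirth, "A converse Lyapunov theorem for linear parameter-varying and linear switching systems," *SIAM J. Control Optim.*, vol. 44, 2005.

[10] C. Briat, F. Ferrante, and C. Prieur, "Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: non-coercive and coercive stability conditions," arXiv:2607.17260.

[11] W. Wang, N. Li, and W. Ren, "A characterization of integral input-to-state stability for hybrid systems with memory," arXiv:2604.21542.

[12] J. Liu, X. Liu, and W.-C. Xie, "Input-to-state stability of impulsive and switching hybrid systems with time-delay," *Automatica*, vol. 47, 2011.

[13] S. Dashkovskiy, M. Kosmykov, A. Mironchenko, and L. Naujok, "Stability of interconnected impulsive systems with and without time delays, using Lyapunov methods," *Nonlinear Anal. Hybrid Syst.*, vol. 6, 2012.

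[14] K. Zhang and E. Braverman, "Time-delay systems with delayed impulses: a unified criterion on asymptotic stability," arXiv:2206.03631.

[15] E. D. Sontag and Y. Wang, "On characterizations of the input-to-state stability property," *Systems Control Lett.*, vol. 24, 1995.

[16] S. Dashkovskiy and V. Slynko, "Dwell-time stability conditions for infinite dimensional impulsive systems," *Automatica*, vol. 147, 2023.

[17] F. Wirth, "The generalized spectral radius and extremal norms," *Linear Algebra Appl.*, vol. 342, 2002.

[18] D.-J. Feng, "Lyapunov exponents for products of matrices and multifractal analysis. Part II: general matrices," *Israel J. Math.*, vol. 170, 2009.

[19] Q. Wang and X. Liu, "Impulsive stabilization of delay differential systems via the Lyapunov–Razumikhin method," *Appl. Math. Lett.*, vol. 20, 2007.
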